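# The Abstraction Capacity of Stream Mixtures in Curiosity-Driven Modular Incremental Slow Feature Analysis

Claude

*Autonomous unpublished manuscript*

**Keywords:** Incremental Slow Feature Analysis, Artificial Curiosity, Modular Learning, Matrix Pencils, Lower Bounds.

## Abstract

An agent that divides its attention among several sensory streams creates a new stream, whose slowest feature may differ from those of all its sources. Curiosity-Driven Modular Incremental Slow Feature Analysis is designed to avoid such mixtures and to learn at most $n$ abstractions from $n$ streams. How many can be learned if mixtures are allowed? We study a fixed number $n\ge2$ of whitened streams in dimension $I$, mixed in fixed proportions, with one feature per module. Two features count as different if their absolute correlation is below a fixed $\rho\in(0,1)$. We prove that there are at most $O(I^n)$ pairwise different slow features, and construct Gaussian streams that attain this bound up to a power of $\log I$. For even $n$ and $\rho>1-2/n$, the maximum is $\Theta(I^n)$. In particular, two streams can yield quadratically many nearly uncorrelated abstractions. For every $\alpha>0$ we also construct streams with $I^{n-\alpha}$ different abstractions, each learned in polynomially many updates of the averaged learning dynamics once its mixture is given.

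## 1 Introduction

Picture a robot that can look at a rolling ball or at a swinging toy. It can watch the ball until it has a good description of it, and then turn to the toy. It can also glance back and forth, giving the ball a third of its time, or a half, or two thirds. Each habit of looking produces its own input stream, and each such stream has something that changes most slowly. Is this robot finished after two lessons, or is there much more to learn from the same two scenes?

Slow Feature Analysis [SFA; Wiskott and Sejnowski, 2002] finds the most slowly varying function of a stream, and IncSFA [Kompella et al., 2012] does so online. The Curious Dr. MISFA algorithm of Kompella et al. [2016] uses IncSFA to build a library of such features, called abstractions, from easiest to hardest. Its learning problem asks for at most $n$ abstractions from $n$ streams.

Its authors point out that switching could create further coherent streams, and they randomize the destination of each switch to prevent this. For $n=2$ the destination is forced, and they describe a case in which a mixture raises the total to three abstractions. They do not determine how many abstractions mixtures can supply.

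This paper determines the growth exponent of that number. If the derivative covariance matrices of the streams commute, there are at most $I$ abstractions, where $I$ is the input dimension. In general there can be about $I^n$, and no more.

### 1.1 Contributions

We consider whitened streams, one feature per module, and the averaged IncSFA dynamics used by Kompella et al. [2016]. The number of streams $n\ge 2$ and the correlation threshold $\rho\in(0,1)$ are fixed, and $I$ is large.

- **An upper bound.** Mixtures of $n$ streams have $O(I^n)$ slow features with pairwise absolute correlation below $\rho$ (Theorem 1).
- **Matching examples.** The order $I^n$ is attained when $n$ is even and $\rho>1-2/n$, which covers two streams at every threshold (Theorem 2). For all $n$ and $\rho$ it is attained up to a factor $(\log I)^{n(n-1)}$ (Theorem 3).
- **Polynomial learning time.** For every $\alpha>0$, there can be $I^{n-\alpha}$ such features whose mixtures all have inverse-polynomial eigenvalue gaps (Theorem 4). A library this large must contain a polynomially small gap (Theorem 1).

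Every mixture in these examples is produced by a stochastic policy over the original *stay* and random *switch* actions. The individual streams can have orthogonal slow features with widely separated difficulties, or they can all be unlearnable.

Section 2 defines the counting problem and Section 3 develops three tools. Section 4 proves the bounds. Section 5 discusses earlier work and limitations.

## 2 Overview

**Environment.** There are $n$ stationary streams $\mathbf x_i(t)\in\mathbb R^I$, each with mean zero and covariance $\mathrm{Id}$. Put $\dot{\mathbf x}_i(t)=\mathbf x_i(t+1)-\mathbf x_i(t)$ and
$$A_i=E[\dot{\mathbf x}_i\dot{\mathbf x}_i^T],\qquad 0\preceq A_i\preceq4\,\mathrm{Id}.$$
The agent receives blocks of $\tau\ge2$ samples, and derivatives are computed inside blocks. After each block it stays, or switches to a uniformly random other stream.

**Mixtures.** Suppose the schedule is independent of the observations and gives stream $i$ a long-run fraction $p_i$ of the blocks. The averaged derivative covariance is then
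$$A(p)=\sum_i p_iA_i .$$
We call the probability vector $p$ a *mixture*. Every $p$ with positive entries is obtained by switching away from stream $i$ with probability $\min_jp_j/(2p_i)$, because this chain is irreducible and in detailed balance with $p$.

**Learning.** The *gap* of a real symmetric matrix is the difference between its two smallest eigenvalues. If the gap is positive, we call the matrix *gapped*. A unit eigenvector for its smallest eigenvalue is then unique up to sign and is called its *ground state*. A mixture is *learnable* if $A(p)$ is gapped, and its *slow feature* is the ground state.

The averaged IncSFA update multiplies the weights by $(1-\eta)\mathrm{Id}-\eta A(p)$ and normalizes them. Assume $0<\eta\le1/2$ and $\eta\|A(p)\|<1/2$. If the gap is $g$, each update multiplies the tangent of the angle to the slow feature by at most
$$\Omega=1-\frac{\eta g}{1-\eta-\eta\lambda_{\min}(A(p))}\le1-\eta g.\tag{1}$$
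This $\Omega$ is the curiosity function of Kompella et al. [2016, Definition 1].

**Counting Problem Formalized.** The *overlap* of unit vectors $u,u'$ is $|u\cdot u'|$. Since the streams are whitened, it equals the absolute correlation of the two feature outputs on each stream.

**Definition 1.** *A $\rho$-library is a set of learnable mixtures whose slow features have pairwise overlaps below $\rho$. The capacity $N(n,I,\rho)$ is the largest size of a $\rho$-library over all choices of $n$ streams in dimension $I$.*

## 3 Method Description

Write $r=n-1$, and let $\mathcal B_a$ be the closed ball of radius $a$ about the origin of $\mathbb R^r$. A *pencil* is an affine family $H(s)=H_0+\sum_is_iH_i$ of real symmetric matrices. A *$\rho$-set* of a pencil is a finite set of parameters at which it is gapped and its ground states have pairwise overlaps below $\rho$. Matrix norms are operator norms unless stated otherwise.

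### 3.1 Turning Pencils into Streams

The first lemma reduces all our constructions to finding pencils with large $\rho$-sets. Any $\rho$-set can be moved into $\mathcal B_1$ by rescaling the parameters.

**Lemma 1.** *Let $H$ be a pencil in $r$ variables, of size $d\ge2$, with $\|H\|\le R$ on $\mathcal B_1$. Suppose it has a $\rho$-set of $M$ points in $\mathcal B_1$, with gaps at least $g>0$. Let $I\ge d+n$ and $g_1,\dots,g_n\in[0,1/17]$. Then there are $n$ Gaussian streams in dimension $I$, with $0\prec A_i\prec\mathrm{Id}$, such that:*

1. *they have a $\rho$-library of $M$ mixtures with positive entries and gaps at least $g/(119nR)$;*
2. *$A_i$ has gap $g_i$, and the streams with $g_i>0$ have mutually orthogonal slow features.*

*Proof.* Let $U$ be a linear isometry from $\mathbb R^r$ onto the vectors in $\mathbb R^n$ with sum zero, and put $p(s)=\mathbf 1/n+Us/(6n)$. For $s\in\mathcal B_1$, all entries of $p(s)$ lie in $(0,2/3]$.

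On the simplex, the inverse map satisfies $|s(p)|\le6n$. The linear part $(H(s)-H(-s))/2$ has norm at most $R$ on $\mathcal B_1$. Hence $\widehat H(p)=H(s(p))/(7nR)$ has norm at most $1$ on the simplex.

Put $\mu_i=\lambda_{\min}(\widehat H(e_i))-17g_i\in[-2,1]$ and $\ell_i(p)=\mu_ip_i+13(1-p_i)$. Define
$$T(p)=\widehat H(p)\oplus\operatorname{diag}(\ell_1(p),\dots,\ell_n(p))\oplus3\,\mathrm{Id}_{I-d-n},\qquad A(p)=\frac{T(p)+3\,\mathrm{Id}}{17}.$$
The map $A$ is affine, and its eigenvalues on the simplex lie in $[1/17,16/17]$.

If $p_i\le2/3$, then $\ell_i(p)\ge3$. So at $p(s)$ the two lowest eigenvalues come from $\widehat H$, which gives the first claim. At the vertex $e_i$ we have $\ell_i=\mu_i$ and $\ell_j=13$ for $j\ne i$. The gap there is $g_i$, and if it is positive the ground state is coordinate $d+i$.

Finally, set $A_i=A(e_i)$ and $S_i=\mathrm{Id}-A_i/2$. With independent standard Gaussian vectors $\mathbf n_i(t)$, take the stationary solution of
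$$\mathbf x_i(t+1)=S_i\mathbf x_i(t)+(\mathrm{Id}-S_i^2)^{1/2}\mathbf n_i(t).$$
Its covariance is $\mathrm{Id}$ and its derivative covariance is $2\,\mathrm{Id}-2S_i=A_i$. □

### 3.2 Attaching Labels to Ground States

We separate nearby ground states by tensoring them with nearly orthogonal vectors, which we call labels. Labels need little room:
$$\mathbb R^k\text{ contains }M\text{ unit vectors with pairwise overlaps below }\rho\quad\text{if }k\ge4\rho^{-2}\ln M.\tag{2}$$
Indeed, by Hoeffding's inequality, two normalized random sign vectors have overlap at least $\rho$ with probability at most $2e^{-k\rho^2/2}$. A union bound gives (2).

The next lemma is a quantitative form of first-order degenerate perturbation theory.

**Lemma 2.** *Let $H$ be symmetric with lowest eigenspace $E$, where $\dim E\ge2$, and let its other eigenvalues be at least $g$ higher. Let $K$ be symmetric with $\|K\|\le\kappa$. Suppose the compression of $K$ to $E$ has ground state $v$ and gap at least $h>0$. If*
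$$\theta:=\frac{4\kappa^2}{gh}\le\frac14,$$
*then $H+K$ has gap at least $h/2$, and its ground state $w$ satisfies $1-(w\cdot v)^2\le\theta$.*

*Proof.* Shift $H$ so that it vanishes on $E$, and put $\mu=v^TKv$. Since $h\le2\kappa$, the hypothesis gives $g\ge8\kappa$. For $a\in E$ and $b\perp E$,
$$(a+b)^T(H+K)(a+b)\ge a^TKa-2\kappa|a||b|+(g-\kappa)|b|^2\ge a^TKa-\theta h|a|^2+\Big(\frac{3g}4-\kappa\Big)|b|^2 .$$
Here $a^TKa\ge(\mu+h)|a|^2-h(a\cdot v)^2$ and $3g/4-\kappa\ge5\kappa\ge\mu+h$. Therefore
$$H+K\succeq(\mu+h-\theta h)\mathrm{Id}-h\,vv^T.\tag{3}$$
The second eigenvalue of $H+K$ is thus at least $\mu+(1-\theta)h$. The first is at most $v^T(H+K)v=\mu$. This bounds the gap, and evaluating (3) at $w$ gives the other claim. □

Without the condition on $\theta$, the lemma still shows that $H+\varepsilon K$ is gapped for small $\varepsilon>0$, with ground state tending to $v$ as $\varepsilon\downarrow0$.

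For a symmetric $K$ on $\mathbb R^m\otimes\mathbb R^k$ and $u\in\mathbb R^m$, write
$$K[u]=(u^T\otimes\mathrm{Id})K(u\otimes\mathrm{Id}).$$
For a unit vector $u$, this is the compression of $K$ to $u\otimes\mathbb R^k$. We now show that one $K$ can attach prescribed labels at quadratically many parameter values.

**Lemma 3.** *For $m\ge2$, a dense set of pairs $(A,B)$ of symmetric $m\times m$ matrices has the following property. Let $J_1,\dots,J_M$, with $M\le m(m+1)/2$, be nonempty open intervals on which $A+sB$ is gapped, with ground state $u(s)$. Repetitions are allowed. Then there are distinct points $s_a\in J_a$ such that, for any $k$ and any symmetric $k\times k$ matrices $F_a$, some symmetric $K$ satisfies $K[u(s_a)]=F_a$ for all $a$.*

*Proof.* Let $f(s,\lambda)$ and $Q(s,\lambda)$ be the determinant and adjugate of $A+sB-\lambda\,\mathrm{Id}$. Consider two conditions:

- (i) $f$ is irreducible over $\mathbb C$;
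- (ii) the polynomials $Q_{ab}$, $a\le b$, are linearly independent.

Both are Zariski open in $(A,B)$. For (i), this holds because $f$ always has degree $m$, and the reducible ternary forms of degree $m$ form a closed set. So the two conditions hold together on a dense set if each holds for some pair.

For (i), take $A=\operatorname{diag}(1,\dots,m)$ and $B=\mathbf{1}\mathbf{1}^T$. Then $f=P(\lambda)-sP'(\lambda)$ with $P=\prod_j(j-\lambda)$. This is linear in $s$ with coprime coefficients, so it is irreducible.

For (ii), give $A+sB-\lambda\,\mathrm{Id}$ the diagonal entries $\ell_a=a^2+as-\lambda$ and all off-diagonal entries $\varepsilon$. As $\varepsilon\to0$,
$$Q_{aa}\to\prod_{c\ne a}\ell_c,\qquad Q_{ab}/\varepsilon\to-\prod_{c\ne a,b}\ell_c\quad(a<b).$$
Any two of the lines $\ell_a=0$ meet, and no three do. Suppose a linear combination of the limits vanishes. Evaluating it where $\ell_a=\ell_b=0$ shows that the coefficient indexed by $a<b$ is zero. Evaluating at points on just one line then eliminates the remaining coefficients. Hence (ii) holds for small $\varepsilon\ne0$.

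Now assume (i) and (ii). Suppose $V$ is symmetric and $u(s)^TVu(s)=0$ on an interval. At the smallest eigenvalue, $Q$ is a multiple of $uu^T$. So $\operatorname{tr}(VQ)$, which has degree below $m$, shares infinitely many zeros with $f$. By (i) and Bézout's theorem it is the zero polynomial, and (ii) gives $V=0$.

Thus on each $J_a$ the matrices $u(s)u(s)^T$ span all symmetric matrices. Choose the $s_a$ one at a time so that the matrices $u(s_a)u(s_a)^T$ are independent. Take symmetric $V_a$ with $u(s_b)^TV_au(s_b)=\delta_{ab}$, and put $K=\sum_aV_a\otimes F_a$. □

We call pairs with this property *generic*.

## 4 Capacity Analysis

We first bound the capacity from above, and then give three constructions.

### 4.1 Upper Bounds

We use the following case of the main theorem of Basu et al. [2005]. Suppose a subset of $\mathbb R^n$ is defined by finitely many polynomial equations and one condition $q\ne0$, all of degree at most $I$. Then its number of connected components is at most
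$$C_0=5I(2I-1)^{n-1}.\tag{4}$$
We also use that a semialgebraic set is a finite union of connected semialgebraic analytic manifolds, and that its components are path connected [Bochnak et al., 1998, Chapter 2].

**Theorem 1.** *Let $n,I\ge2$, $\rho\in(0,1)$ and $\sigma=\sqrt{1-\rho^2}$.*

1. *$N(n,I,\rho)\le10\,(8\pi n/\sigma)^{n-1}I^n$.*
2. *A $\rho$-library whose gaps are all at least $g>0$ has at most $\big(1+3\sqrt n/(\sigma\sqrt g)\big)^{n-1}$ members.*

*Proof.* 1. Let $p$ range over the hyperplane $\sum_i p_i=1$, so that $(p,\lambda)$ ranges over a copy of $\mathbb R^n$. Let $f$ and $Q$ be the determinant and adjugate of $A(p)-\lambda\,\mathrm{Id}$, and put
$$Z_0=\{f=0,\ \operatorname{tr}Q\ne0\},\qquad\Pi=Q/\operatorname{tr}Q .$$
On $Z_0$, the eigenvalue $\lambda$ is simple and $\Pi$ is its orthogonal projector. We use the Frobenius inner product and distance, so each $\Pi$ is a unit vector. A library of size $N_0$ gives $N_0$ points of $Z_0$ whose projectors are more than $\sigma$ apart.

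Put $h=\sigma/(4n)$. For $j\le r$ we construct sets $Z_j$, each cut from the previous one by an equation $\langle G,Q\rangle=0$. We maintain that $\dim Z_j\le r-j$ and that $Z_j$ has $N_j$ marked points whose projectors are more than $\sigma-2jh>\sigma/2$ apart.

Given $Z_j$ with $j<r$, call a marked point *confined* if $\Pi$ maps its whole component into the open ball of radius $h$ about its projector. Confined points lie in different components, so by (4) there are at most $C_0$ of them. From every other marked point, choose a path in $Z_j$ along which $\Pi$ stays within $h$ of its initial value and ends at distance exactly $h$.

Let $G$ have independent standard Gaussian entries. The signs of $\langle G,\Pi\rangle$ at the two ends of a path differ with probability equal to the angle between the projectors divided by $\pi$. This is at least $h/\pi$. When the signs differ, the path contains a zero of $\langle G,Q\rangle$, and we mark one such zero.

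On each of the finitely many manifolds making up $Z_j$, the analytic function $\langle G,\Pi\rangle$ is almost surely not identically zero. So the dimension almost surely drops. Some $G$ therefore gives a valid $Z_{j+1}$ with
$$N_{j+1}\ge\frac h\pi(N_j-C_0).$$
The set $Z_r$ is finite, so $N_r\le C_0$. Hence
$$N_0\le C_0\sum_{j=0}^r(\pi/h)^j\le2C_0(4\pi n/\sigma)^r,$$
which gives the claim.

2\. For a member $p$ with slow feature $u$, let $a=(u^TA_iu)_{i\le n}\in[0,4]^n$. For another member $p'$, with $u'$ and $a'$,
$$p\cdot(a'-a)=u'^TA(p)u'-\lambda_{\min}(A(p))\ge g\sigma^2.$$
Adding the same inequality with the roles exchanged gives $(p-p')\cdot(a'-a)\ge2g\sigma^2$.

Let $P$ be the orthogonal projection onto the vectors with sum zero, and put $v=P(p-a)$. Then
$$|v-v'|^2=|(p-p')+P(a'-a)|^2\ge4(p-p')\cdot(a'-a)\ge8g\sigma^2.$$
The points $v$ lie in an $r$-dimensional ball of radius $1+2\sqrt n\le3\sqrt n$. Comparing volumes finishes the proof. □

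The exponent in part 2 is sharp when $I$ is unrestricted. For small $g$, take at least $g^{-r/2}$ points $z_a\in\mathcal B_1$ at mutual distances at least $\sqrt g$. The pencil $\operatorname{diag}(|z_a|^2-2z_a\cdot s)$ has ground state $e_a$ and gap at least $g$ at $s=z_a$, and Lemma 1 applies with $R=3$.

### 4.2 An Even Number of Streams

Labelling all states at once would require labels of dimension about $\log I$. We avoid this loss by attaching labels of constant dimension repeatedly.

**Theorem 2.** *Let $n\ge2$ be even and $1-2/n<\rho<1$. Then $N(n,I,\rho)=\Theta(I^n)$ as $I\to\infty$, with constants depending only on $n$ and $\rho$. In particular, $N(2,I,\rho)=\Theta(I^2)$ for every $\rho\in(0,1)$.*

*Proof.* The upper bound is Theorem 1.

**Case $n=2$.** By (2), fix $k\ge2$ such that $\mathbb R^k$ contains $k^2$ labels with overlaps below $\rho$. We construct one-variable pencils of size $m_j=2k^{j+1}$ with $\rho$-sets of $k^{2j}$ points. For $j=0$, any gapped matrix will do.

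Given the pencil $A+sB$ at stage $j$, perturb it to a generic pair. A small perturbation preserves the $\rho$-set. Surround its points by intervals on which the pencil is gapped, so small that ground states from different intervals have overlap below $\rho$.

List each interval $k^2$ times. The list has $k^{2j+2}\le m_j(m_j+1)/2$ entries, so Lemma 3 supplies $k^2$ points $s_a$ in each interval. Give the points of each interval distinct labels $y_a$, and choose $K$ with $K[u(s_a)]=-y_ay_a^T$. The next pencil is
$$(A+sB)\otimes\mathrm{Id}_k+\varepsilon K.$$
By Lemma 2, its ground state at $s_a$ tends to $u(s_a)\otimes y_a$ as $\varepsilon\downarrow0$. Any two of these limits have overlap below $\rho$. The first factor ensures this for points of different intervals, and the second for points of the same interval. A small $\varepsilon$ completes the induction.

We have obtained $\rho$-sets of $(m_j/2k)^2$ points in size $m_j$. Take the largest $j$ with $m_j+2\le I$ and apply Lemma 1.

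**Case $n=2b\ge4$.** Put $\rho_0=b\rho-(b-1)\in(0,1)$. The first case gives a pencil $H(s)$ of size $m_j$ with a $\rho_0$-set $X$ of $(m_j/2k)^2$ points. Let $u(s)$ be its ground state and $\varphi(s)$ its smallest eigenvalue. Choose a vector $c$, and the signs of the $u(s)$, so that $c\cdot u(s)>0$ on $X$. With $\bar c=(c,\dots,c)$, consider
$$\bigoplus_{l=1}^b\big(H(s_l)+\mu_l\,\mathrm{Id}\big)-\varepsilon\,\bar c\,\bar c^{\,T}.$$
Subtracting $\mu_1$ from every $\mu_l$ changes no eigenvector. We may therefore treat this as a pencil in $2b-1=r$ variables.

For $(s_1,\dots,s_b)\in X^b$, put $\kappa_l=c\cdot u(s_l)$ and choose
$$\mu_l=-\varphi(s_l)+\varepsilon\kappa_l\sum_{l'}\kappa_{l'}.$$
At $\varepsilon=0$, the lowest eigenspace is spanned by the vectors $u(s_l)$, one in each block. On this space, the coefficient of $\varepsilon$ compresses to the Laplacian of a complete graph with positive weights $\kappa_l\kappa_{l'}$. That Laplacian is gapped, and its ground state is constant.

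By Lemma 2, the ground state of the pencil tends to $b^{-1/2}(u(s_1),\dots,u(s_b))$. The limits for distinct tuples have overlap below $(b-1+\rho_0)/b=\rho$. One small $\varepsilon$ works for all tuples, giving a $\rho$-set of $(m_j/2k)^n$ points in size $bm_j$. Take the largest $j$ with $bm_j+n\le I$ and apply Lemma 1. □

### 4.3 Any Number of Streams

In the general construction, the first parameter takes about $m^2$ useful values and every further parameter takes about $m$. Each further parameter gets its own block, coupled weakly to the first. We also record a covering property that Section 4.4 will need.

**Lemma 4.** *Fix $r\ge1$ and $\rho\in(0,1)$. For all large $m$ there are a pencil $G$ in $r$ variables of size $d=O(m(\log m)^r)$, symmetric $d\times d$ matrices $V_1,\dots,V_r$, and*
$$M=\lfloor m^2/4\rfloor\lfloor m/2\rfloor^{r-1}$$
*continuous maps $\chi_a:\mathcal B_2\to\mathcal B_1$ with the following properties.*

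1. *$G$ is gapped on each $D_a=\chi_a(\mathcal B_2)$. Its ground states $w(s)$, $s\in D_a$, and $w(s')$, $s'\in D_b$, have overlap below $\rho$ whenever $a\ne b$.*
2. *The map $\psi(s)=(w(s)^TV_iw(s))_{i\le r}$ satisfies $|\psi(\chi_a(z))-z|<1/2$ for all $a$ and all $z\in\mathcal B_2$.*

*Proof.* We build the labels and the covering map from quadratic forms in an explicit vector $\omega$. Then we approximate $\omega$ by a rescaled ground state.

*Step 1: available functions.* Take a generic pair $(A,B)$ of size $m$ that is gapped on an open interval $J$. Let $u$ be its analytic ground state and $\varphi$ its smallest eigenvalue. After shrinking $J$, there is a vector $c$ with $\kappa=c\cdot u>0$ on $J$. Let $D=\operatorname{diag}(1,\dots,m)$. For $\zeta\in J\times(0,\infty)^{r-1}$, define $\omega(\zeta)=(\omega_1,\dots,\omega_r)\in\mathbb R^{rm}$ by
$$\omega_1=u(\zeta_1),\qquad\omega_i=\kappa(\zeta_1)(D+\zeta_i\mathrm{Id})^{-1}\mathbf 1\quad(i\ge2).$$

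Let $\mathcal F_1$ be the space of functions $u(\zeta_1)^TVu(\zeta_1)$. For $i\ge2$, let $\mathcal F_i$ be the span of the functions $1/(j+\zeta_i)$, $1\le j\le m$. Put $\kappa_1=1$ and $\kappa_i=\kappa(\zeta_1)^2$ for $i\ge2$.

For $f\in\mathcal F_i$, the function $\kappa_if(\zeta_i)$ is a quadratic form in $\omega$. For $i\ge2$ it has the form $(c\cdot\omega_1)(\gamma\cdot\omega_i)$ with $\gamma\in\mathbb R^m$.

Put $M_1=\lfloor m^2/4\rfloor$ and $M_i=\lfloor m/2\rfloor$ for $i\ge2$. Given at most $2M_i$ open intervals in the domain of $\mathcal F_i$, we can pick one point from each so that the values of an $f\in\mathcal F_i$ at these points can be prescribed freely. For $i=1$ this is Lemma 3. For $i\ge2$ it is polynomial interpolation, since $\mathcal F_i$ consists of the polynomials of degree below $m$ divided by $\prod_j(j+\zeta_i)$.

*Step 2: labels.* By (2), take $m^2$ labels $y_l\in\mathbb R^k$ with overlaps below $\rho$, where $k=O(\log m)$. By Step 1, there are points $\zeta_{i,l}$, $l\le M_i$, and symmetric matrix functions $F_i$ with entries in $\mathcal F_i$, such that $F_i(\zeta_{i,l})=-y_ly_l^T$. On $(\mathbb R^k)^{\otimes r}$ put
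$$\Lambda(\zeta)=\sum_i\kappa_iF_i(\zeta_i),$$
where $F_i$ acts on factor $i$.

At the grid point with index $a=(a_1,\dots,a_r)$, this matrix is gapped with ground state $y_{a_1}\otimes\dots\otimes y_{a_r}$. Choose open intervals $J_{i,l}\ni\zeta_{i,l}$ so small that $\Lambda$ is gapped on all $M$ boxes $\prod_iJ_{i,a_i}$, and ground states from different boxes have overlap below $\rho$.

*Step 3: covering.* By Step 1 again, some $f_i\in\mathcal F_i$ takes both signs on every $J_{i,l}$. Being analytic, it has a zero of odd order in each of these intervals, and it is strictly monotone near that zero.

The map $\Psi(\zeta)=(\kappa_if_i(\zeta_i))_{i\le r}$ therefore has a continuous right inverse from a neighborhood of $0$ into each box. To obtain it, solve first for $\zeta_1$ and then for the other coordinates. After multiplying all $f_i$ by a large constant, these inverses $\widetilde\chi_a$ are defined on $\mathcal B_2$. Let $Y=\bigcup_a\widetilde\chi_a(\mathcal B_2)$, a compact set.

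*Step 4: the pencil.* Change coordinates by $s_1=\zeta_1$ and $s_i=\zeta_i+\varphi(\zeta_1)$ for $i\ge2$. Let $P_\beta(s)$ have the diagonal blocks
$$A+s_1B,\quad D+s_2\mathrm{Id},\quad\dots,\quad D+s_r\mathrm{Id}.$$
For $i\ge2$, its $(i,1)$ block is $-\beta\mathbf 1c^T$ and its $(1,i)$ block is the transpose. All other blocks vanish.

On $Y$, the matrix $P_0$ is gapped with ground state $(u,0,\dots,0)$. So $P_\beta$ is gapped there for small $\beta>0$. Its ground state $v=(v_1,\dots,v_r)$ and smallest eigenvalue $\lambda$ satisfy $v_1\to u$ and $\lambda\to\varphi$ uniformly as $\beta\to0$. The eigenvalue equation gives
$$v_i=\beta(c\cdot v_1)\big(D+(s_i-\lambda)\mathrm{Id}\big)^{-1}\mathbf 1\qquad(i\ge2).$$
Hence $(v_1,v_2/\beta,\dots,v_r/\beta)\to\omega$ uniformly on $Y$.

Every quadratic form in $\omega$ is thus a uniform limit of quadratic forms in $v$. For small $\beta$ we can therefore choose symmetric $K$ and $V_i'$ such that $K[v]$ and $v^TV_i'v$ are as close as we wish to $\Lambda$ and $\Psi_i$ on $Y$. Put
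$$G=P_\beta\otimes\mathrm{Id}+\varepsilon K,\qquad V_i=V_i'\otimes\mathrm{Id}.$$
The size of $G$ is $d=rmk^r$. By Lemma 2, as $\varepsilon\downarrow0$ its ground state tends, uniformly on $Y$, to the tensor product of $v$ with the ground state of $K[v]$.

Let $\chi_a$ be $\widetilde\chi_a$ written in the coordinates $s$. By compactness, the gaps and overlaps of Step 2 have uniform margins on $Y$. Both properties follow on choosing first $\beta$ and then $\varepsilon$ small enough. Finally, rescale $s$ so that every $D_a$ lies in $\mathcal B_1$. □

**Theorem 3.** *For every $n\ge2$ and $\rho\in(0,1)$ there is $c>0$ such that, for all large $I$,*
$$N(n,I,\rho)\ge\frac{c\,I^n}{(\log I)^{n(n-1)}}.$$

*Proof.* In Lemma 4, take $m$ to be a small constant multiple of $I/(\log I)^r$, rounded down, so that $d+n\le I$. The points $\chi_a(0)$ form a $\rho$-set whose size has order $m^n$. Apply Lemma 1. □

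### 4.4 Polynomial Learning Time

The preceding proofs give no useful bound on the gaps. We obtain one by fixing a single pencil from Lemma 4 and chaining copies of it. The state of each copy supplies the parameter of the next. The coupling shrinks by the same constant factor at every link, so the gap is exponentially small in the number of copies and only polynomially small in the dimension.

**Lemma 5.** *Fix the objects of Lemma 4. There are constants $h,\varepsilon,R>0$ such that, for every $L\ge1$, some pencil in $r$ variables of size $d^L$ has a $\rho$-set of $M^L$ points in $\mathcal B_1$ with gaps at least $h\varepsilon^{L-1}/2$. Its norm on $\mathcal B_1$ is at most $R$.*

*Proof.* Write $G(s)=G_0+\sum_is_iG_i$, and put
$$K=\mathrm{Id}\otimes G_0+\sum_iV_i\otimes G_i,\qquad\kappa=\|K\|,\qquad\nu=\Big(\sum_i\|V_i\|^2\Big)^{1/2}.$$
Let $h>0$ be the least gap of $G$ on the compact set $\mathcal D=\bigcup_aD_a$. Let $\rho_0<\rho$ be the largest overlap between ground states from different sets $D_a$. Define
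$$\theta=8\varepsilon\kappa^2/h^2,\qquad\vartheta=\sqrt\theta+\sqrt{8\varepsilon\kappa/h},$$
and fix $\varepsilon\in(0,1/2]$ so small that
$$\theta\le\tfrac14,\qquad2\nu\sqrt\theta\le\tfrac12,\qquad\rho_0+2\vartheta<\rho .$$
Define pencils on $(\mathbb R^d)^{\otimes j}$ by
$$H^{(1)}(s)=G(s),\qquad H^{(j+1)}(s)=H^{(j)}(s)\otimes\mathrm{Id}+\varepsilon^jK_{j,j+1},$$
where $K_{j,j+1}$ is $K$ acting on factors $j$ and $j+1$. Their norms on $\mathcal B_1$ are at most $R=\max_{\mathcal B_1}\|G\|+\kappa$. The rest of the proof has three parts.

*1. Gaps.* Put $s^1=s$. We define $s^2,s^3,\dots$ recursively, and show that
$$s^1,\dots,s^j\in\mathcal D\quad\Longrightarrow\quad H^{(j)}(s)\text{ has gap at least }h\varepsilon^{j-1}/2.\tag{5}$$
This holds for $j=1$. Suppose it holds for $j$ and that $s^1,\dots,s^j\in\mathcal D$. Let $\Phi_j$ be the ground state of $H^{(j)}(s)$, and put
$$s^{j+1}=(\Phi_j^TV_i\Phi_j)_{i\le r},$$
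with $V_i$ acting on factor $j$.

The compression of $\varepsilon^jK_{j,j+1}$ to $\Phi_j\otimes\mathbb R^d$ is exactly $\varepsilon^jG(s^{j+1})$. If $s^{j+1}\in\mathcal D$, Lemma 2 applies, because
$$\frac{4(\varepsilon^j\kappa)^2}{(h\varepsilon^{j-1}/2)(\varepsilon^jh)}=\theta .$$
This proves (5) for $j+1$. Whenever $s^1,\dots,s^j\in\mathcal D$, it also gives
$$\sin^2\angle\big(\Phi_j,\ \Phi_{j-1}\otimes w(s^j)\big)\le\theta,\qquad\text{with }\Phi_0=1.\tag{6}$$
The difference of two rank-one orthogonal projectors has trace norm twice the sine of their angle. So (6) implies
$$s^{j+1}=\psi(s^j)+e_j(s),\qquad|e_j(s)|\le2\nu\sqrt\theta\le\tfrac12 .\tag{7}$$

By induction, the set of $s$ with $s^1,\dots,s^j\in\mathcal D$ is compact, and $e_j$ is continuous on it. Extend $e_j$ to a continuous map $\mathcal B_1\to\mathcal B_{1/2}$, using Tietze's theorem followed by projection onto the ball.

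*2. Every word occurs.* Fix $(a_1,\dots,a_L)\in\{1,\dots,M\}^L$. Consider the continuous map on $(\mathcal B_2)^L$ that replaces $z_L$ by $0$ and, for $j<L$, replaces $z_j$ by
$$\chi_{a_{j+1}}(z_{j+1})-\big[\psi(\chi_{a_j}(z_j))-z_j\big]-e_j(\chi_{a_1}(z_1)).$$
This vector has length at most $1+\frac12+\frac12=2$, so Brouwer's theorem gives a fixed point. With $s=\chi_{a_1}(z_1)$, the fixed-point equations read
$$\chi_{a_{j+1}}(z_{j+1})=\psi(\chi_{a_j}(z_j))+e_j(s)\qquad(j<L).$$
By (7) and induction, $s^j=\chi_{a_j}(z_j)\in D_{a_j}$ for all $j\le L$. Thus each word has a parameter $s\in\mathcal B_1$, and (5) gives the required gap there.

*3. Different words give different states.* Fix such a parameter and $j\le L$. Write $H^{(L)}=H^{(j)}\otimes\mathrm{Id}+T$, where $\|T\|\le2\kappa\varepsilon^j$. Since $\Phi_L$ minimizes the quadratic form of $H^{(L)}$,
$$\Phi_L^T(H^{(j)}\otimes\mathrm{Id})\Phi_L\le\lambda_{\min}(H^{(j)})+4\kappa\varepsilon^j.$$
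By (5), the squared distance from $\Phi_L$ to $\Phi_j\otimes(\mathbb R^d)^{\otimes(L-j)}$ is at most $8\varepsilon\kappa/h$. Together with (6), this puts $\Phi_L$ within distance $\vartheta$ of the subspace
$$(\mathbb R^d)^{\otimes(j-1)}\otimes w(s^j)\otimes(\mathbb R^d)^{\otimes(L-j)}.$$
If two words differ at position $j$, unit vectors from their two subspaces have overlap at most $\rho_0$. Their ground states therefore have overlap at most $\rho_0+2\vartheta<\rho$. □

**Theorem 4.** *For every $n\ge2$, $\rho\in(0,1)$ and $\alpha>0$ there is a constant $C$ such that the following holds for all large $I$. There are $n$ whitened Gaussian streams in dimension $I$ with a $\rho$-library of at least $I^{n-\alpha}$ mixtures, each with positive entries and gap at least $I^{-C}$.*

*Let $0<\eta\le1/2$ and $0<\delta<1$. On each of these mixtures, averaged IncSFA started at overlap at least $1/I$ with the slow feature is within angle $\delta$ of it after $\lceil\eta^{-1}I^C\ln(I/\delta)\rceil$ updates.*

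*Proof.* We may assume $\alpha<1$. Fix $m$ in Lemma 4 so large that $M\ge d^{\,n-\alpha/2}$. Let $L$ be the largest integer with $d^L+n\le I$. For large $I$, Lemmas 5 and 1 give a library of size
$$M^L\ge\big((I-n)/d\big)^{n-\alpha/2}\ge I^{n-\alpha}.$$
Its gaps are at least $h\varepsilon^{L-1}/(238nR)$. Since $L\le\log_dI$, this is at least $I^{-C}$ for a constant $C$.

Lemma 1 gives $\|A(p)\|<1$, so (1) applies. The tangent of the initial angle is at most $I$, and each update multiplies it by at most $1-\eta I^{-C}$. □

These results bound the size of a library that admits mixtures. Below, a module is a unit vector and angles are measured between lines.

**Corollary 1.** *Fix $n\ge2$, $0<\delta<\pi/4$ and $\alpha>0$.*

1. *Suppose an agent saves a module only if it is within angle $\delta$ of the slow feature of a learnable mixture, and more than $3\delta$ from every saved module. Then it saves $O(I^n)$ modules.*
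2. *For some constant $C$ and all large $I$, there are $n$ streams for which at least $I^{n-\alpha}$ modules are needed to approximate, within angle $\delta$, the slow features of all mixtures with gap at least $I^{-C}$.*

*Proof.* In the first case the corresponding slow features are more than $\delta$ apart, so Theorem 1 applies with $\rho=\cos\delta$. For the second, use Theorem 4 with $\rho=\cos2\delta$. No module is within $\delta$ of two features of that library. □

## 5 Discussion and Conclusion

This section places the results among earlier work and states what they leave open.

### 5.1 Related Work

Curious Dr. MISFA [Luciw et al., 2013; Kompella et al., 2016] and its successor [Kompella and Wiskott, 2017] order a given list of streams. The observation that a mixture can supply an extra abstraction is due to Kompella et al. [2016]. We know of no earlier published determination of how many well-separated ground states a pencil can have.

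Nearby questions about pencils concern degenerate ground states. Gau and Wu [2008] count line segments on the boundary of a numerical range, and Spitkovsky and Weis [2017] relate that boundary to energy-level crossings. Brysiewicz et al. [2020] count nodes on quintic spectrahedra. Such counts do not give library sizes, since a ground state can return to the same direction many times. Han and Choi [2026] bound the length of a ground-state path in terms of its gap profile.

Several of our techniques are borrowed.

- Bounding packings by counting components of slices is Vitushkin's method; see Yomdin and Comte [2004] and Zhang and Kileel [2023]. Their general bounds involve the ambient dimension, which would spoil the exponent here. Random hyperplane separation, as in Goemans and Williamson [1995], avoids that dependence.
- The exponent $(n-1)/2$ in Theorem 1 is the classical one for approximating convex bodies [Dudley, 1974]. Our proof uses the change of variables of Minty [1962].
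- Lemma 2 is close to the projection lemma of Kempe et al. [2006]. The weakly coupled blocks of Lemma 4 follow the idea of their perturbation gadgets.
- The use of adjugates in Lemma 3 comes from the theory of determinantal curves [Dixon, 1902].
- Lemma 5 combines geometrically decaying couplings [Wilson, 1975], the multiplication of oscillations under composition [Telgarsky, 2016], and a fixed-point argument of the kind used for covering relations [Zgliczyński and Gidea, 2004].

### 5.2 Limitations and Future Work

- **Finding the mixtures.** We count the features of fixed mixtures under averaged IncSFA. We do not model sampling noise or the clustering and gating stages of Curious Dr. MISFA, and we do not claim that its reward would discover these mixtures.
- **Typical inputs.** The examples are designed to be extremal. Natural streams may have much smaller libraries.
- **Logarithms.** Outside the range of Theorem 2, the upper and lower bounds differ by a power of $\log I$.
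- **The gap exponent.** We do not estimate $C$ in Theorem 4. Theorem 1 shows that it must be at least $2(n-\alpha)/(n-1)$. Whether this value can be approached remains open.

### 5.3 Conclusion

Allowing mixtures raises the largest possible library from $n$ abstractions to $I^{n-o(1)}$, for fixed $n\ge2$ and a fixed correlation threshold. The exponent $n$ cannot be improved, and it can be approached with mixtures that averaged IncSFA learns in polynomial time. The original stay and switch actions suffice to produce them. An extension of Curious Dr. MISFA that promises to encode every learnable mixture must therefore allow its library to grow with the input dimension at this rate.
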